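# Self-correcting forecasts for inference under an unknown loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** When machine learning forecasts are judged under a loss other than their training loss, inference on population risk generally needs an orthogonal correction specific to that loss. We ask whether the forecaster can adjust the forecasts once, without knowing the loss, so that uncorrected average losses behave like corrected ones. For independent observations with Gaussian errors, we determine the least cost of doing so for any bounded class of representers, in finite samples and with a sharp leading constant. The cost is a Gaussian small-deviation exponent, and it equals, up to universal constants, the minimax regret of the absolutely convex hull of the class. Adjustment is possible if and only if that regret is $o(\sqrt n)$. Under geometric beta-mixing, a kernel recursion gives valid Diebold–Mariano tests based on batch means. For probability forecasts with $o(n^{-1/4})$ error, one adjustment serves every smooth loss. For a dictionary of $p$ predictors the threshold is $p=o(\sqrt n)$, however sparse the regression.

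## 1 Introduction

Published forecasts are often judged by people who did not produce them, under losses the producer did not know. These evaluators compare average realized losses, as in Diebold and Mariano (1995). Quaini (2026) shows that learning error can add a first-order drift to this comparison when training and evaluation losses differ, and removes the drift by correcting the score. The correction involves a representer that changes with the loss and must usually be estimated from the forecaster's predictors.

We ask whether the forecaster can do this work for all evaluators at once, and at what cost in accuracy. The idea is to steer the drift until it equals the correction that each evaluator would have applied. This requires weighted sums of forecast residuals to be $o(\sqrt n)$, smaller than they are for the true conditional mean. We call accurate forecasts with this property self-correcting.

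Our main contribution is a characterization of when they exist. With independent observations and Gaussian errors, the optimal tradeoff between accuracy and residual sums is given by the Laplace transform of the supremum of a Gaussian multiplier process. The lower bound applies even to a forecaster who knows the conditional mean. The matching upper bound applies to an adjustment of any given forecast. We then show that this cost is equivalent to the regret of learning the absolutely convex hull of the representers online.

For dependent data, we analyze an explicit kernel recursion under the chronology and mixing conditions of Quaini (2026), with bounded outcomes. Partial sums of raw losses then agree to first order with those of the population corrected score. Batch means give valid inference from the raw losses alone. Conventional Bartlett bandwidths estimate the wrong variance.

The closest statistical precedent is the plug-in property of Bickel and Ritov (2003), under which one nonparametric estimate is efficient for many functionals. Qiu, Luedtke and Carone (2021) and Cho et al. (2024) construct such estimates from machine learning fits. Kim et al. (2022) use multicalibration to serve unknown target populations. These papers study independent samples and do not have to issue each forecast before its outcome. For parametric fits, the variance formulas of West and McCracken (1998) already approach the corrected-score variance as rolling windows become short relative to the evaluation sample. To our knowledge, neither the optimal cost nor a necessary and sufficient condition has been given before.

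Residual sums are also controlled in online calibration. Vovk (2007) bounds them over a reproducing kernel Hilbert space for every data sequence. That bound has order $\sqrt n$, which leaves a first-order error here, and Section 3.2 explains why it cannot be improved for arbitrary sequences. Angelopoulos, Jordan and Tibshirani (2025) debias black-box predictions by gradient descent with a constant step. Our recursion is the kernel version of that update (Kivinen, Smola and Williamson, 2004). What is new is its $o(\sqrt n)$ guarantee under dependence and the resulting inference.

The cost formula is suggested by the Brownian control representation of Boué and Dupuis (1998). Discrete time and randomly arriving predictors require a separate argument, which rests on a one-step inequality for convex functions. The comparison with regret follows the link between small balls and entropy found by Kuelbs and Li (1993).

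### 1.1 Notation

We write $\|\cdot\|$ for a Euclidean or Hilbert norm and $\|\cdot\|_2$ for an $L^2$ norm. The variables $\xi,\xi_1,\xi_2,\ldots$ are independent standard normals, independent of the data. Sums run over $t=1,\ldots,n$ unless indicated. The constant $C$ may vary and does not depend on $n$.

Section 2 defines self-correction and Section 3 determines its cost. Section 4 treats dependent data, and Section 5 gives two applications. Appendix A lists technical conditions, and the supplement gives the proofs.

## 2 Raw losses and corrected scores

### 2.1 Forecasts and risk targets

The observation $Z_t$ contains an outcome $Y_t$, predictors $X_t$ and a bounded scalar instrument $q_t$. Let $\mathcal F_t$ be generated by observations up to date $t$ and by independent fitting randomness. The horizon is one. A forecast $f_t$ is *chronological* if it is measurable with respect to $\mathcal F_{t-1}\vee\sigma(X_t)$. Its training target is $m(x):=E(Y\mid X=x)$. Define
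$$
\varepsilon_t:=Y_t-m(X_t),\qquad u_t:=f_t-m(X_t),\qquad e_t:=Y_t-f_t=\varepsilon_t-u_t .
$$

For an evaluation loss $\ell$ with derivative $\dot\ell$ in the forecast, the target is $\theta:=E\{q\,\ell(Y,m(X))\}$. The representer and population corrected score of Quaini (2026, Section 4) are
$$
\alpha(X):=E\{q\,\dot\ell(Y,m(X))\mid X\},\qquad
\phi_t:=q_t\ell(Y_t,m(X_t))+\alpha(X_t)\varepsilon_t .
$$
A comparison of two rules uses the differences of these quantities.

The forecaster starts from a chronological *base forecast* $\tilde f_t$, with error $\tilde u_t:=\tilde f_t-m(X_t)$. An *adjustment* computes $f_t$ from current and past base forecasts and predictors, and from past outcomes. It does not use $m$, $\ell$ or $q$.

### 2.2 Self-correction

Put $\eta_t:=q_t\dot\ell(Y_t,m(X_t))-\alpha(X_t)$. Under Appendix Assumption A1, Taylor's formula gives
$$
q_t\ell(Y_t,f_t)-\phi_t=-\alpha(X_t)e_t+\eta_tu_t+O(u_t^2). \tag{1}
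$$
Let $\mathcal A$ be a class of functions bounded in absolute value by one, possibly changing with $n$. It contains, up to scale, the representers that evaluators may need. Define the *imbalance*
$$
D_n:=\sup_{\alpha\in\mathcal A}\Big|\sum_t\alpha(X_t)e_t\Big| .
$$
The forecasts are *self-correcting* for $\mathcal A$ if
$$
\sum_tu_t^2=o_p(\sqrt n),\qquad D_n=o_p(\sqrt n). \tag{2}
$$

**Assumption 1 (Gaussian regression).** The pairs $Z_t=(Y_t,X_t)$ are independent and identically distributed, and $q_t$ is a function of $X_t$. The error $\varepsilon_t$ is $N(0,\sigma^2)$ and independent of $X_t$, with $\sigma>0$ fixed. The predictor law and $m$ may depend on $n$.

**Proposition 1 (Equivalence of raw and corrected averages).** *Under Assumptions 1 and A1, condition (2) implies*
$$
\sum_t\{q_t\ell(Y_t,f_t)-\phi_t\}=o_p(\sqrt n) \tag{3}
$$
*whenever the representer is a fixed multiple of a member of $\mathcal A$ and $E(\eta_t^2\mid X_t)\le C$. Conversely, (2) holds if (3) holds for squared loss with $q=1$, and uniformly over $\alpha\in\mathcal A$ for $\ell(y,z)=z$ with $q=\alpha(X)$.*

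## 3 The cost of self-correction

### 3.1 Matching upper and lower bounds

The two requirements in (2) compete, since a forecast must depart from $m$ to offset past residuals. For $c>0$, combine them in
$$
J_c(f):=E\Big\{\frac1{2\sigma^2}\sum_tu_t^2+\frac c\sigma D_n\Big\},
$$
and set
$$
G_n:=\sup_{\alpha\in\mathcal A}\Big|\sum_t\xi_t\alpha(X_t)\Big|,\qquad
\Lambda_n(c):=-\log E e^{-cG_n}.
$$

**Theorem 1 (Optimal cost).** *Suppose Assumption 1 holds and $0<c\le1/4$.*

*(i) Every chronological forecast, including one that uses $m$, satisfies $J_c(f)\ge\Lambda_n(c)$.*

*(ii) There is an adjustment, depending only on $n,c,\sigma,\mathcal A$ and the predictor law, such that for every $m$ and every base forecast,*
$$
J_c(f)\le(1+6c)^2\Lambda_n(c)+\frac{1+c}{2\sigma^2}\,E\sum_t\tilde u_t^2 .
$$

The theorem places no complexity condition on $\mathcal A$. The error of the base forecast enters only through its square, and both leading factors tend to one as $c\to0$. For a fixed Donsker class and predictor law, the multiplier central limit theorem therefore gives the exact limit
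$$
\inf_fJ_{\lambda/\sqrt n}(f)\longrightarrow-\log E\exp\Big\{-\lambda\sup_{\alpha\in\mathcal A}|W(\alpha)|\Big\},\qquad\lambda>0,
$$
where $W$ is the centered Gaussian process with covariance $E\{\alpha(X)\alpha'(X)\}$.

Part (ii) remains true if the conditional law of $\varepsilon_t$ given $X_t$ is dominated by $N(0,\sigma^2)$ in the convex order. This covers heteroskedastic errors bounded by $\sigma\sqrt{2/\pi}$.

### 3.2 A necessary and sufficient condition

For a compact set $K\subset\mathbb R^n$, let
$$
\mathcal R(K):=\log\int\sup_{a\in K}(2\pi)^{-n/2}e^{-\|y-a\|^2/2}\,dy .
$$
This is the minimax regret, under logarithmic loss, of sequential prediction against Gaussian models with mean vector in $K$ (Shtarkov, 1987). Mourtada (2023) describes it through covering numbers and local Gaussian widths. Let $K_X$ be the closed convex hull of the vectors $\pm(\alpha(X_1),\ldots,\alpha(X_n))$, $\alpha\in\mathcal A$, and put $\mathcal R_n(c):=E\,\mathcal R(cK_X)$.

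**Theorem 2 (Cost and regret).** *Under Assumption 1, for a universal constant $C$ and all $0<c\le1/4$,*
$$
\mathcal R_n(c)\le\inf_fJ_c(f)\le C\{1+\mathcal R_n(c)\}.
$$

**Corollary 1 (Existence of self-correcting forecasts).** *Under Assumption 1, fix $c\in(0,1/4]$. The following are equivalent.*

*(a) Some chronological forecast, possibly using $m$, is self-correcting for $\mathcal A$.*

*(b) One adjustment makes every base forecast with $E\sum_t\tilde u_t^2=o(\sqrt n)$ self-correcting for $\mathcal A$, for every $m$.*

*(c) $\Lambda_n(c)=o(\sqrt n)$.*

*(d) $\mathcal R_n(c)=o(\sqrt n)$.*

*For a fixed predictor law, they hold for every fixed Donsker class. For uniform predictors on $[0,1]^d$ and a Hölder ball of smoothness $r$, they hold if and only if $r>d/2$.*

The equivalence with regret fails for predictors chosen by an adversary. Take linear functions on the unit circle, and choose $X_t$ orthogonal to $\sum_{s<t}e_sX_s$. Then $D_n^2=\sum_te_t^2$ for every forecast, so the imbalance has order at least $\sqrt n$, although the regret is logarithmic.

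## 4 Estimation and inference under dependence

### 4.1 A kernel adjustment

The adjustment in Theorem 1 solves a dynamic program and uses the predictor law. We now give an explicit adjustment that needs neither and allows serial dependence.

**Assumption 2 (Dependent data and chronological fits).** The process $(Z_t)$ has a fixed strictly stationary law, bounded outcomes, and geometrically decreasing beta-mixing coefficients $\beta(h)$. The base forecast is $\tilde f_t=\hat m_t(X_t)$. The fitted functions $\hat m_t$ are uniformly bounded and $\mathcal F_{t-b_n-1}$-measurable, where $n\beta(b_n)\to0$. With probability tending to one, $\max_t\|\hat m_t-m\|_2\le a_n$.

The errors $\varepsilon_t$ may be serially correlated, and the predictors may include lagged outcomes.

Let $\varphi(x,z)$ take values in the unit ball of a separable Hilbert space $\mathcal H$ and be Lipschitz in $z$, uniformly in $x$. With $\varphi_t:=\varphi(X_t,\tilde f_t)$, issue
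$$
f_t:=\tilde f_t+\gamma_n\sum_{s=1}^{t-1}\langle\varphi_s,\varphi_t\rangle\,(Y_s-f_s). \tag{4}
$$
The recursion uses the latest residuals without a gap. The representers it serves are
$$
\alpha_g(x):=\langle g,\varphi(x,m(x))\rangle,\qquad g\in\mathcal H .
$$
These may depend on the unknown $m$.

**Theorem 3 (Self-correction under beta-mixing).** *Suppose Assumption 2 holds and*
$$
a_n^2+n^{-1}=o(\gamma_n),\qquad\gamma_n=o(n^{-1/2}). \tag{5}
$$
*Then $\max_t|f_t-\tilde f_t|=o_p(1)$ and $\sum_tu_t^2=O_p(n\gamma_n)$. For every compact $\mathcal K\subset\mathcal H$,*
$$
\max_{j\le n}\sup_{g\in\mathcal K}\Big|\sum_{t\le j}\alpha_g(X_t)e_t\Big|=o_p(\sqrt n).
$$
*For every loss and instrument satisfying Assumption A1 whose representer is some $\alpha_g$,*
$$
\max_{j\le n}\Big|\sum_{t\le j}\{q_t\ell(Y_t,f_t)-\phi_t\}\Big|=o_p(\sqrt n). \tag{6}
$$

A step size satisfying (5) exists exactly when $a_n=o(n^{-1/4})$. This is the forecast accuracy that Quaini (2026) requires for the corrected test.

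### 4.2 Tests based on raw losses

For two rules, let $d_t:=q_t\{\ell(Y_t,f_{1t})-\ell(Y_t,f_{2t})\}$, and let $\theta_0$ be the population risk difference. Write $\Omega$ for the long-run variance of $\phi_{1t}-\phi_{2t}$, and $\Omega^g$ for that of the raw loss difference at the population forecasts.

Split the dates into a fixed number $B\ge2$ of consecutive batches whose lengths differ by at most one. Let $\bar d$ and $s_B^2$ be the mean and sample variance of the $B$ batch averages of $d_t$. Following Ibragimov and Müller (2010), use
$$
t_n:=\sqrt B\,(\bar d-\theta_0)/s_B .
$$

**Corollary 2 (Feasible inference).** *Suppose both rules satisfy the conditions for (6) and $\Omega>0$.*

*(i) $\sqrt n(n^{-1}\sum_td_t-\theta_0)\Rightarrow N(0,\Omega)$, and $t_n$ converges to Student's law with $B-1$ degrees of freedom.*

*(ii) The Bartlett estimator computed from $(d_t)$ with bandwidth $L_n$ converges in probability to $\Omega$ if $L_n/n\to0$ sufficiently slowly. It converges to $\Omega^g$ if $L_n\to\infty$ and $L_n=O(\sqrt n)$.*

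The evaluator needs only the realized losses. The adjustment offsets each residual over many later dates, however, so a short bandwidth misses its contribution to the variance.

## 5 Forecasting implementations

### 5.1 Neural probability forecasts

**Example 1 (One adjustment for all smooth losses).** Let $Y$ be binary and $q=1$, and suppose $m$ and the base forecasts lie in a compact subinterval of $(0,1)$. Use
$$
f_t=\tilde f_t+\gamma_n\sum_{s<t}\big(1+|\tilde f_t-\tilde f_s|\big)e^{-|\tilde f_t-\tilde f_s|}\,(Y_s-f_s).
$$
This Matérn kernel has a feature map with $\|\varphi(z)\|=1$ and $\|\varphi(z)-\varphi(z')\|\le|z-z'|$. Its Hilbert space is the Sobolev space $H^2(\mathbb R)$.

If $\ell(y,\cdot)$ is three times continuously differentiable on $(0,1)$, the representer is $A_\ell(m(X))$, where
$$
A_\ell(p):=p\,\dot\ell(1,p)+(1-p)\,\dot\ell(0,p).
$$
This function is twice continuously differentiable, so on the subinterval it agrees with a member of $H^2(\mathbb R)$.

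Under Assumption 2 and (5), the same forecasts therefore satisfy (6) for every such loss. This includes all the cost-weighted losses in Quaini (2026, Example 3). The adjustment sees only base forecasts and outcomes, so the dimension of the predictors and the network architecture matter only through $a_n$.

### 5.2 Sparse linear forecasts

**Example 2 (Asymmetric evaluation across states).** Under Assumption 1, let $X_t$ consist of $p_n$ independent symmetric signs. Evaluate with $\ell_\kappa(y,z):=(y-z)^2+\kappa(z-y)_+^2$, $\kappa>0$, and instrument $q_t=X_{tj}$. The hypothesis $\theta=0$ says that risk is the same in the states $X_{tj}=1$ and $X_{tj}=-1$, and it is true for every $m$. The representer is $\mu X_{tj}$, where $\mu:=\kappa\sigma\sqrt{2/\pi}$. The forecaster does not know $j$. Compute $t_n$ from $d_t=q_t\ell_\kappa(Y_t,f_t)$.

**Proposition 2 (The dictionary threshold).**

*(i) If $p_n=o(\sqrt n)$, one adjustment gives $t_n$ its Student limit for every $m$, every base forecast with $E\sum_t\tilde u_t^2=o(\sqrt n)$, every fixed $\kappa$ and every sequence $j_n$.*

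*(ii) Suppose $\liminf p_n/\sqrt n>0$. Consider any chronological procedure that starts from $O(n)$ training observations, is not told $m$, and has $\sum_tu_t^2=o_p(\sqrt n)$ when $m=0$. There is a deterministic sequence $j_n$ with the following property. For every fixed $\delta$, under $m(x)=\delta x_{j_n}/\sqrt n$ and with instrument $X_{tj_n}$, the statistic $t_n$ converges to a noncentral Student law with noncentrality*
$$
-\mu\delta\big/\{E\ell_\kappa(\varepsilon,0)^2\}^{1/2}.
$$
*The worst-case asymptotic size of the two-sided test is therefore one.*

In part (ii), a single evaluator with a prespecified instrument defeats the procedure, although the regression and the representer each have one nonzero coefficient. The corrected lasso test of Quaini (2026, Corollary 2) allows much larger dictionaries. Beyond $\sqrt n$ predictors, adjusting the forecasts cannot replace correcting the score.

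## 6 Conclusion

A forecaster can supply the orthogonal correction for a whole class of evaluators through the forecasts themselves. In Gaussian regression, this is possible exactly when the absolutely convex hull of their representers can be learned with $o(\sqrt n)$ regret. Under dependence, a kernel recursion suffices for probability forecasts and all smooth losses.

The characterization concerns independent observations and balance holding simultaneously over the class. For dependent data we give sufficient conditions only, and we have not studied the finite-sample size of the tests.

## Appendix A Technical conditions

All maps are jointly measurable and observation spaces are standard Borel. The class $\mathcal A$ is countable, or has a countable subclass that is dense under pointwise convergence.

**Assumption A1 (Evaluation losses).** The variables $\ell(Y,m(X))$ and $\dot\ell(Y,m(X))$ are integrable. The map $\dot\ell(y,\cdot)$ is Lipschitz on an interval $I$, uniformly in $y$. Under Assumption 1, $I=\mathbb R$. Under Assumption 2, both variables are bounded, and $I$ contains all points within a fixed positive distance of the values of $m$ and the base forecasts.

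## Supplement

### S1 Raw and corrected averages

*Proof of Proposition 1.* Sum (1). Conditionally on $\mathcal F_{t-1}$ and $X_t$, the term $\eta_tu_t$ has mean zero and variance at most $Cu_t^2$. Stopping before $\sum u_t^2$ exceeds $\sqrt n$ shows that $\sum_t\eta_tu_t=O_p(n^{1/4})$. The other terms are controlled by (2).

For the converse, the linear losses make the left side of (3) equal to $-\sum_t\alpha(X_t)e_t$. Squared loss makes it $\sum_tu_t^2-2\sum_tu_t\varepsilon_t$. The variable
$$
\exp\Big\{\sum_tu_t\varepsilon_t/(2\sigma^2)-\sum_tu_t^2/(8\sigma^2)\Big\}
$$
has mean one. Hence $2\sum_tu_t\varepsilon_t\le\frac12\sum_tu_t^2+O_p(1)$, and (2) follows. ∎

### S2 Proofs of the cost bounds

Rescale so that $\sigma=1$. Write $X=(X_1,\ldots,X_n)$ and
$$
\bar\Lambda_n(c):=E\{-\log E(e^{-cG_n}\mid X)\}.
$$
Jensen's inequality gives $\bar\Lambda_n(c)\ge\Lambda_n(c)$.

**Lemma S1 (One-step inequality).** *Let $0<c\le1/4$, $s:=1+5c$ and $\omega:=(1+6c)^2$. If $h:\mathbb R\to\mathbb R$ is convex and $c$-Lipschitz with $h(0)=0$, then*
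$$
\min_w\{w^2/2+Eh(\xi+w)\}\le\omega\,E\{1-e^{-h(s\xi)/\omega}\}.
$$

*Proof.* Let $b$ be a subgradient of $h$ at zero and put $g(x):=h(x)-bx$. Then $|b|\le c$ and $0\le g(x)\le2c|x|$. Taking $w=-b$ bounds the left side by $-b^2/2+Eg(\xi-b)$. The right side equals
$$
\omega\{1-e^{b^2s^2/(2\omega^2)}\}+\omega E\big[e^{-bs\xi/\omega}\{1-e^{-g(s\xi)/\omega}\}\big].
$$
We have $s^2/\omega\le(1-0.4c)^2\le e^{-c^2/2}$. Since $e^x-1\le xe^x$, the first term is at least $-b^2/2$. Since $1-e^{-x}\ge xe^{-x/2}$ for $x\ge0$, the second is at least $E\{g(s\xi)e^{-2cs|\xi|/\omega}\}$. It remains to prove
$$
E\{g(s\xi)e^{-2cs|\xi|/\omega}\}\ge Eg(\xi-b).
$$

Both sides are linear in $g$, which is a nonnegative mixture of the functions $(x-k)_+$ and $(-x-k)_+$ with $k\ge0$. By symmetry, take $g(x)=(x-k)_+$. A Gaussian shift gives
$$
E\{(s\xi-k)_+e^{-2cs\xi/\omega}\}
=e^{2c^2s^2/\omega^2}E(s\xi-2cs^2/\omega-k)_+\ge E(s\xi-2c-k)_+ .
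$$
For $0\le r\le c$, put $F(r):=E\{(1+5r)\xi+c-3r-k\}_+$. With $\mathsf n$ the standard normal density,
$$
F'(r)=5\,\mathsf n(z)-3\Pr(\xi>z),\qquad z:=\frac{k+3r-c}{1+5r}\ge-\frac14 .
$$
The ratio $\Pr(\xi>z)/\mathsf n(z)$ is decreasing and is below $1.6$ at $z=-1/4$, so $F'\ge0$. Therefore
$$
E(s\xi-2c-k)_+=F(c)\ge F(0)\ge E(\xi-b-k)_+ .\qquad∎
$$

*Proof of Theorem 1.* *Lower bound.* Condition on $\mathcal F_0$ and $X$. The map from $(\varepsilon_t)$ to $(e_t)$ is triangular and invertible, and $e_t$ given its past is $N(-u_t,1)$. By the chain rule, the conditional law $Q$ of $(e_t)$ satisfies
$$
\mathrm{KL}\{Q\,\|\,N(0,I_n)\}=\tfrac12E\Big(\sum_tu_t^2\;\Big|\;\mathcal F_0,X\Big). \tag{S1}
$$
Apply the Gibbs inequality $\mathrm{KL}(Q\|P)+E_QV\ge-\log E_Pe^{-V}$ with $V=cD_n$ and take expectations:
$$
J_c(f)\ge\bar\Lambda_n(c)\ge\Lambda_n(c). \tag{S2}
$$

*Value functions.* For $S\in\ell^\infty(\mathcal A)$ and $\delta_x:=(\alpha(x))_{\alpha\in\mathcal A}$, set $U_n(S):=c\|S\|_\infty$. Define recursively
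$$
V_t(S,x,w):=w^2/2+EU_t\{S+(\xi+w)\delta_x\},\qquad
U_{t-1}(S):=E\min_wV_t(S,X_t,w).
$$
Each $U_t$ is nonnegative, convex and $c$-Lipschitz, because averaging and partial minimization preserve these properties. The minimum may be taken over rational $w$, so these maps are measurable for the product sigma field.

Apply Lemma S1 to $h(y)=U_t(S+y\delta_x)-U_t(S)$, average over $x$, and use $1-z\le-\log z$. This gives
$$
e^{-U_{t-1}(S)/\omega}\ge E\,e^{-U_t(S+s\xi_t\delta_{X_t})/\omega}.
$$
Iterating, and using $s\le\omega$,
$$
U_0(0)\le\omega\Lambda_n(cs/\omega)\le\omega\Lambda_n(c).
$$

*The adjustment.* Let $S_t:=\sum_{i\le t}e_i\delta_{X_i}$, and let $w_t$ be the unique minimizer of $V_t(S_{t-1},X_t,\cdot)$. Issue $f_t:=\tilde f_t-w_t$, so that $-u_t=w_t-\tilde u_t$.

The second derivative of a convex $c$-Lipschitz function on the line is a measure of mass at most $2c$. Hence $\partial_w^2V_t\le1+2c/\sqrt{2\pi}\le1+c$, and
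$$
\begin{aligned}
E\{u_t^2/2+U_t(S_t)\mid\mathcal F_{t-1},X_t\}
&=V_t(S_{t-1},X_t,w_t-\tilde u_t)\\
&\le\min_wV_t(S_{t-1},X_t,w)+(1+c)\tilde u_t^2/2 .
\end{aligned}
$$
Since $X_t$ is independent of $\mathcal F_{t-1}$, the minimum has conditional mean $U_{t-1}(S_{t-1})$. Summing over $t$ proves (ii). For errors dominated in the convex order, the equality above becomes an upper bound because $U_t$ is convex. ∎

The next lemma uses two published inequalities. Let $\mathbb B$ be the Euclidean unit ball, $K^\circ$ the polar of $K$, and $N(K,K')$ the least number of translates of $K'$ covering $K$.

- For even convex $\psi$ on $\mathbb R^n$ with $0<\int e^{-\psi}<\infty$ and Legendre transform $\psi^*$, one has $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^n$. This is Ball's functional Santaló inequality; see Artstein-Avidan, Klartag and Milman (2004).
- There are universal $C_1,C_2$ such that $\log N(\mathbb B,C_1K^\circ)\le C_2\log N(K,\mathbb B)$ for every symmetric convex body $K$ (Artstein, Milman and Szarek, 2004).

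**Lemma S2 (Small deviations and regret).** *Let $K\subset\mathbb R^n$ be compact, convex and symmetric, with support function $h$. For $\Xi\sim N(0,I_n)$ and a universal $C$,*
$$
\mathcal R(K)\le-\log Ee^{-h(\Xi)}\le C\{1+\mathcal R(K)\}.
$$

*Proof.* Restricting to the span of $K$ changes neither quantity, so assume $K$ has interior points. The Legendre transform of $\|x\|^2/2+h(x)$ is $\operatorname{dist}(y,K)^2/2$. The Santaló inequality is then exactly the first bound.

For the second, put $L:=1+\mathcal R(K)$ and let $\Pi$ be the projection onto $K$. The projection inequality gives
$$
F(y):=\sup_{a\in K}\{\langle a,y\rangle-\|a\|^2/2\}=\|\Pi y\|^2/2+h(y-\Pi y)\ge0 .
$$
Since $Ee^{F(\Xi)}=e^{\mathcal R(K)}$, Jensen's inequality gives $EF(\Xi)\le L$. By Markov's inequality,
$$
\Pr\{\Xi\in2\sqrt L\,\mathbb B+2LK^\circ\}\ge1/2. \tag{S3}
$$

Suppose $K$ contained $M=\lceil e^L\rceil$ points at mutual distances exceeding $5\sqrt L$. Integrating the Gaussian density centered at each point over its Voronoi cell would give
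$$
e^{\mathcal R(K)}\ge M\{1-(M-1)e^{-25L/8}\}\ge e^L(1-e^{-2})>e^{L-1},
$$
a contradiction. Thus $N(K,5\sqrt L\,\mathbb B)\le e^L$.

Apply the duality theorem to $K/(5\sqrt L)$. It shows that $2\sqrt L\,\mathbb B$ is covered by at most $e^{C_2L}$ translates of $10C_1LK^\circ$. By Anderson's inequality, translation cannot increase the Gaussian measure of a symmetric convex set. Hence (S3) implies
$$
\Pr\{h(\Xi)\le(10C_1+2)L\}\ge e^{-C_2L}/2,
$$
which proves the second bound. ∎

*Proof of Theorem 2.* Lemma S2 with $K=cK_X$ gives $\mathcal R_n(c)\le\bar\Lambda_n(c)\le C\{1+\mathcal R_n(c)\}$. By (S2) and Theorem 1(ii) with base forecast $m$,
$$
\Lambda_n(c)\le\bar\Lambda_n(c)\le\inf_fJ_c(f)\le(1+6c)^2\Lambda_n(c). \tag{S4}
$$
Combining these bounds proves the theorem. ∎

*Proof of Corollary 1.* Theorem 2 and (S4) show that (c) and (d) are equivalent. Theorem 1(ii) and Markov's inequality show that (c) implies (b), and (b) implies (a).

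Assume (a). Choose $\delta_n\to0$ such that both quantities in (2) are at most $\delta_n\sqrt n$ with probability tending to one. Replace $f_t$ by $m(X_t)$ whenever $\sum_{s\le t}u_s^2>\delta_n\sqrt n$. The new forecast is chronological and has $\sum_tu_t^2\le\delta_n\sqrt n$ surely. Eventually it has $\Pr(D_n\le\delta_n\sqrt n)\ge1/2$.

By (S1), the law of $(X_t,e_t)_{t\le n}$ has divergence at most $\delta_n\sqrt n/2$ from that of $(X_t,\xi_t)_{t\le n}$. The inequality $Q(A)\log\{1/P(A)\}\le\mathrm{KL}(Q\|P)+\log2$ then yields
$$
\Lambda_n(c)\le c\delta_n\sqrt n-\log\Pr(G_n\le\delta_n\sqrt n)\le(1+c)\delta_n\sqrt n+2\log2 .
$$
This is (c).

For a fixed Donsker class, $G_n/\sqrt n\Rightarrow\sup_\alpha|W(\alpha)|$ (van der Vaart and Wellner, 1996, Section 2.9). A tight centered Gaussian law gives positive mass to every ball about zero. Thus $\Lambda_n(c)\le c\delta\sqrt n+O(1)$ for each $\delta>0$, proving (c). Hölder balls with $r>d/2$ are Donsker.

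For $r\le d/2$, divide the cube into $k:=\lfloor n^{1/(2d)}\rfloor^d$ equal cubes, carrying rescaled copies $\chi_j$ of one smooth bump. The Hölder ball contains all functions $c_0k^{-1/2}\sum_j\pm\chi_j$, for a fixed $c_0>0$. Therefore
$$
G_n\ge c_0k^{-1/2}\sum_j\Big|\sum_t\xi_t\chi_j(X_t)\Big| .
$$
Given $X$, the inner sums are independent normals with variances $\sum_t\chi_j(X_t)^2$. By Chebyshev's inequality, each variance exceeds a fixed multiple of $n/k\ge k$ with probability tending to one. Each $j$ then contributes a fixed positive amount to the lower bound for $\bar\Lambda_n(c)$. This bound has order $k\asymp\sqrt n$, so (c) fails by (S4). ∎

### S3 Proofs of the inference results

Call $(\zeta_t)$ *admissible* if $\zeta_t=\psi_t(Z_t)$, where the functions $\psi_t$ are Hilbert-valued, uniformly bounded and $\mathcal F_{t-b_n-1}$-measurable, and integrate to zero under the marginal law $P$ of $Z_t$. The next lemma uses a truncated form of the martingale decomposition of Gordin (1969).

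**Lemma S3 (Sums with slowly varying weights).** *Under Assumption 2, let $(\zeta_t)$ be admissible and put $\varrho:=\max_t\|\zeta_t\|_2$. Let $(T_t)$ be adapted, with $\|T_t\|\le M\sqrt n$ and $\|T_t-T_{t-1}\|\le M$. Then*
$$
E\max_{j\le n}\Big\|\sum_{t\le j}\zeta_t\Big\|\le C(\sqrt{n\varrho}+1),\qquad
E\max_{j\le n}\Big|\sum_{t\le j}\langle T_{t-1},\zeta_t\rangle\Big|\le CMn .
$$

*Proof.* Write $E_t$ for expectation given $\mathcal F_t$ and $b:=b_n$, and set $\zeta_t:=0$ for $t>n$. The total variation form of beta-mixing gives
$$
E\Big\|E_{t-i}\psi(Z_t)-\int\psi\,dP\Big\|\le C\beta(i) \tag{S5}
$$
for bounded $\mathcal F_{t-i}$-measurable functions $\psi$. For $1\le i\le b+1$, it follows that
$$
\|E_{t-i}\zeta_t\|_2\le\min\{\varrho,C\beta(i)^{1/2}\}\le C\varrho^{1/2}\beta(i)^{1/4}.
$$
Define $R_t:=\sum_{i=1}^bE_t\zeta_{t+i}$ and the martingale difference $\Delta_t:=\zeta_t+R_t-E_{t-1}(\zeta_t+R_t)$. Both have $L^2$ norm at most $C\sqrt\varrho$, and
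$$
\zeta_t=\Delta_t+R_{t-1}-R_t+E_{t-1}\zeta_{t+b}.
$$
The norms of the last terms have total expectation at most $Cn\beta(b)\le C$. Also $E\max_{0\le t\le n}\|R_t\|\le C\sqrt{n\varrho}$. Doob's inequality now gives the first claim.

For the second, Doob's inequality bounds the contribution of $\Delta_t$ by $CMn$, and the last terms contribute at most $CM\sqrt n$. Summation by parts gives
$$
\sum_{t\le j}\langle T_{t-1},R_{t-1}-R_t\rangle
=\langle T_0,R_0\rangle-\langle T_j,R_j\rangle+\sum_{t\le j}\langle T_t-T_{t-1},R_t\rangle,
$$
whose maximum absolute value has expectation at most $CMn$. ∎

*Proof of Theorem 3.* Replace $\hat m_t$ by $m$ whenever $\|\hat m_t-m\|_2>a_n$. With probability tending to one this changes no forecast. Write $\gamma:=\gamma_n$. By (S5), $E\tilde u_t^2\le a_n^2+C\beta(b_n)$, so
$$
\max_tE\tilde u_t^2\to0,\qquad E\sum_t\tilde u_t^2=o(n\gamma). \tag{S6}
$$
Put $S_t:=\sum_{s\le t}e_s\varphi_s$ and $v_t:=\gamma\langle S_{t-1},\varphi_t\rangle$, so that $u_t=\tilde u_t+v_t$.

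*Accuracy.* Expand $\|S_t\|^2$ and use $2u_tv_t\ge u_t^2-\tilde u_t^2$ to obtain
$$
\|S_j\|^2+\frac1\gamma\sum_{t\le j}u_t^2
\le\frac1\gamma\sum_{t\le j}\tilde u_t^2+2\sum_{t\le j}\langle S_{t-1},\varepsilon_t\varphi_t\rangle+\sum_{t\le j}e_t^2 . \tag{S7}
$$
Fix a large $M$. Let $\nu$ be the first date with $\|S_t\|>M\sqrt n$, or $n$ if there is none. For $t\le\nu$ and large $n$, we have $|v_t|\le M\gamma\sqrt n\le1$. Hence $|e_t|\le C$, with $C$ free of $M$.

The sequence $\varepsilon_t\varphi_t$ is admissible because $E(\varepsilon\mid X)=0$. Lemma S3 applies to $T_t=S_{t\wedge\nu}$ with constant $2M$. At $j=\nu$, the right side of (S7) therefore has expectation at most $CMn$. It follows that $\Pr(\max_t\|S_t\|>M\sqrt n)\le C/M$ for large $n$, and
$$
\max_t\|S_t\|=O_p(\sqrt n),\qquad\sum_tu_t^2=O_p(n\gamma),\qquad\max_t|v_t|=o_p(1). \tag{S8}
$$
The same stopping argument shows, for every admissible $(\zeta_t)$, that
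$$
\gamma\max_j\Big|\sum_{t\le j}\langle S_{t-1},\zeta_t\rangle\Big|=O_p(n\gamma)=o_p(\sqrt n). \tag{S9}
$$

*Mean reversion.* Let $\varphi_t^0:=\varphi(X_t,m(X_t))$ and $\Sigma:=E(\varphi_t^0\otimes\varphi_t^0)$, a trace-class operator. Fix a unit eigenvector $g$ with eigenvalue $\lambda>0$. Put $x_t:=\langle g,S_t\rangle$ and $\rho:=1-\gamma\lambda$. Since $\|\varphi_t-\varphi_t^0\|\le C|\tilde u_t|$,
$$
x_t=\rho x_{t-1}+\alpha_g(X_t)\varepsilon_t-\gamma\langle S_{t-1},\alpha_g(X_t)\varphi_t^0-\lambda g\rangle+r_t,
$$
where $|r_t|\le C(1+\gamma\|S_{t-1}\|)|\tilde u_t|$. Solving this recursion expresses $x_j$ through three sums of the form $\sum_{t\le j}\rho^{j-t}y_t$. If $P_j$ denotes the partial sums of $y_t$, with $P_j=0$ for $j\le0$, then
$$
\sum_{t\le j}\rho^{j-t}y_t=\sum_{i\ge1}(1-\rho)\rho^{i-1}(P_j-P_{j-i}). \tag{S10}
$$
We bound the three sums uniformly in $j$.

For $y_t=\alpha_g(X_t)\varepsilon_t$ and any $\delta>0$, the absolute value of (S10) is at most
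$$
\max_{|j-j'|\le\delta n}|P_j-P_{j'}|+2\rho^{\lfloor\delta n\rfloor}\max_j|P_j|.
$$
This sequence is bounded, centered, stationary and geometrically mixing. Its interpolated partial-sum process, divided by $\sqrt n$, is therefore tight in $C[0,1]$. Since $n\gamma\to\infty$, letting $n\to\infty$ and then $\delta\to0$ shows that the first sum is $o_p(\sqrt n)$.

The sequence $\alpha_g(X_t)\varphi_t^0-\lambda g$ is admissible, so the second sum is $o_p(\sqrt n)$ by (S9) and (S10). By Cauchy–Schwarz, the third is at most $(\gamma\lambda)^{-1/2}(\sum_tr_t^2)^{1/2}$. This is $o_p(\sqrt n)$ by (S6) and (S8). Thus $\max_j|\langle g,S_j\rangle|=o_p(\sqrt n)$.

*General representers.* Let $S_j^0:=\sum_{t\le j}e_t\varphi_t^0$. Then
$$
S_j^0-S_j=\sum_{t\le j}\varepsilon_t(\varphi_t^0-\varphi_t)-\sum_{t\le j}u_t(\varphi_t^0-\varphi_t).
$$
The first summands are admissible with $\varrho\to0$. The second sum has norm at most $C(\sum_tu_t^2\sum_t\tilde u_t^2)^{1/2}$. Hence $\max_j\|S_j^0-S_j\|=o_p(\sqrt n)$.

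It follows that $\max_j\|S_j^0\|=O_p(\sqrt n)$, and that $\max_j|\langle g,S_j^0\rangle|=o_p(\sqrt n)$ for each eigenvector with positive eigenvalue. For $g$ in the null space of $\Sigma$, this inner product is zero almost surely. The eigenvectors form a basis of $\mathcal H$, and the associated finite-dimensional projections converge uniformly on compact sets. This proves the bound over $\mathcal K$.

*Raw losses.* By (S8), all forecasts lie in $I$ with probability tending to one, so (1) applies. Its only remaining term is
$$
\sum_{t\le j}\eta_tu_t=\sum_{t\le j}\eta_t\tilde u_t+\gamma\sum_{t\le j}\langle S_{t-1},\eta_t\varphi_t\rangle .
$$
Both $\eta_t\tilde u_t$ and $\eta_t\varphi_t$ are admissible because $E(\eta\mid X)=0$. Lemma S3 with (S6) controls the first sum, and (S9) controls the second. ∎

*Proof of Corollary 2.* Part (i) follows from (6) and the invariance principle for the bounded, geometrically mixing sequence $\phi_{1t}-\phi_{2t}$.

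For (ii), the Bartlett estimator of a sequence $y$ is
$$
\mathcal B_n(y)=\frac1{n(L_n+1)}\sum_{s\in\mathbb Z}\Big\{\sum_{t=s}^{s+L_n}(y_t-\bar y)\Big\}^2,
$$
with terms outside the sample omitted. Its square root is a seminorm, and $\mathcal B_n(y)\le(L_n+1)n^{-1}\sum_ty_t^2$. It is consistent for both population sequences when $L_n\to\infty$ and $L_n/n\to0$. These facts are Lemmas S1 and S2 of Quaini (2026).

First let $y_t:=d_t-\phi_{1t}+\phi_{2t}$. By (6), there is $\delta_n\to0$, with $n\delta_n\to\infty$, such that all partial sums of $y_t$ are bounded by $\delta_n\sqrt n$ with probability tending to one. On that event $\mathcal B_n(y)\le C\delta_n^2n/L_n$, which vanishes if $L_n\ge\delta_nn$.

Next let $y_t$ be $d_t$ minus the raw loss difference at the population forecasts. With probability tending to one, $\sum_ty_t^2\le C\sum_t(u_{1t}^2+u_{2t}^2)$, and this is $o_p(\sqrt n)$. Thus $\mathcal B_n(y)=o_p(1)$ if $L_n=O(\sqrt n)$. ∎

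### S4 The dictionary threshold

*Proof of Proposition 2.* (i) Let $\mathcal A$ consist of the coordinate functions, and consider a batch of length $N\le n$. Šidák's inequality states that a centered Gaussian vector lies in a centered box with probability at least the product of the marginal probabilities. Applied conditionally on the predictors, it gives
$$
\Lambda_N(c)\le c\delta\sqrt n-p_n\log\Pr(|\xi|\le\delta)
$$
for every $\delta>0$. Thus $\Lambda_N(c)=o(\sqrt n)$.

Restart the adjustment of Theorem 1, with $c=1/4$, on each batch. Proposition 1 gives (3) on every batch. The scores $\phi_t=X_{tj_n}\{\ell_\kappa(\varepsilon_t,0)+\mu\varepsilon_t\}$ are independent and centered, with a common law that is free of $n$ and has finite positive variance. The Student limit follows.

(ii) Keep the first $k\asymp\sqrt n$ coordinates, with $k\le p_n$. Their sample Gram matrix $\hat\Sigma$ satisfies $E\|\hat\Sigma-I\|_{\mathrm F}^2\le k^2/n$, so $\|\hat\Sigma\|_{\mathrm{op}}=O_p(1)$. For the batches $I_1,\ldots,I_B$, put
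$$
V_j:=\frac1n\sum_{i=1}^B\Big(\sum_{t\in I_i}X_{tj}f_t\Big)^2 .
$$
Under $m=0$,
$$
\sum_{j\le k}V_j\le\|\hat\Sigma\|_{\mathrm{op}}\sum_tf_t^2=o_p(k).
$$
Hence $k^{-1}\sum_jE\min(V_j,1)\to0$, and some deterministic $j_n$ has $V_{j_n}=o_p(1)$.

Now take $m(x)=\delta x_{j_n}/\sqrt n$. Under $m=0$, the log likelihood ratio of all $O(n)$ observations is $N(-v/2,v)$ with $v$ bounded, so the two sequences of laws are contiguous. Therefore $V_{j_n}=o_p(1)$ and $\sum_tf_t^2=o_p(\sqrt n)$ under the new law as well. Under that law,
$$
\sum_tu_t^2\le2\sum_tf_t^2+2\delta^2=o_p(\sqrt n),\qquad
\sum_{t\in I_i}X_{tj_n}u_t=-\delta\sqrt n/B+o_p(\sqrt n).
$$
Taylor's formula and the martingale bound in the proof of Proposition 1 give, on each batch,
$$
\sum_{t\in I_i}d_t=\sum_{t\in I_i}X_{tj_n}\ell_\kappa(\varepsilon_t,0)-\mu\delta\sqrt n/B+o_p(\sqrt n).
$$
The central limit theorem yields the stated noncentral law. Its rejection probability tends to one as $|\delta|\to\infty$. ∎

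## References

Angelopoulos, A. N., Jordan, M. I. and Tibshirani, R. J. (2025). Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330.

Artstein, S., Milman, V. and Szarek, S. J. (2004). Duality of metric entropy. *Annals of Mathematics* 159, 1313–1328.

Artstein-Avidan, S., Klartag, B. and Milman, V. (2004). The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika* 51, 33–48.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31, 1033–1053.

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Annals of Probability* 26, 1641–1659.

Cho, B., Mukhin, Y., Gan, K. and Malenica, I. (2024). Kernel debiased plug-in estimation. *International Conference on Machine Learning*.

Diebold, F. X. and Mariano, R. S. (1995). Comparing predictive accuracy. *Journal of Business & Economic Statistics* 13, 253–263.

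Gordin, M. I. (1969). The central limit theorem for stationary processes. *Doklady Akademii Nauk SSSR* 188, 739–741.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28, 453–468.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences* 119.

Kivinen, J., Smola, A. J. and Williamson, R. C. (2004). Online learning with kernels. *IEEE Transactions on Signal Processing* 52, 2165–2176.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis* 116, 133–157.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.

Qiu, H., Luedtke, A. and Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. *Bernoulli* 27, 2300–2336.

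Quaini, A. (2026). Orthogonal inference for machine learning forecasts. arXiv:2611.33187.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23, 175–186.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

West, K. D. and McCracken, M. W. (1998). Regression-based tests of predictive ability. *International Economic Review* 39, 817–840.
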